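# A Short Proof of the Convergence Rate for Kernel-Based Adaptive Detection, with the Exact Condition on the Kernel Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**—The adaptive detector of Gustafsson, Hössjer, and Öberg uses a truncated kernel estimate of the score $-f'/f$ of the noise density $f$. The kernel is positive, with bounded logarithmic derivative, mean zero, and finite variance. We give short proofs of their consistency and rate theorems for this estimate. Consistency is proved under the original hypotheses. For the rate theorem we keep the integrability conditions on $f'$, $f''$, and $f'''$, discard two other hypotheses, and require that the kernel have mass $O(t^{-6})$ outside $[-t,t]$. This requirement is missing from the published statement, and we show that the statement is false for every kernel that violates it. The proof therefore covers all kernels for which the theorem is true. It consists of one Taylor estimate and a pointwise division into two cases.

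**Index Terms**—Adaptive detection, Fisher information, kernel estimate, rate of convergence, score function.

## I. INTRODUCTION

A receiver that does not know the noise density $f$ can estimate it from $n$ training samples and use the estimate in the maximum *a posteriori* (MAP) rule. For weak signals, the resulting loss is controlled by

$$R_n=E\int(\hat\psi_n-\psi_0)^2f\,dy,$$

where $\psi_0=-f'/f$ and $\hat\psi_n$ is its estimate. Gustafsson, Hössjer, and Öberg [5] studied a kernel estimate with bandwidth $h$, truncated outside $[-a,a]$. They proved consistency [5, Theorem 4.2]. Their main result [5, Theorem 4.5] asserts, for a class of densities with three derivatives, that

$$R_n=O\Big(h^4+\frac{a}{nh^3}+\int_{|y|>a}\psi_0^2f\,dy\Big).\tag{1.1}$$

Kernel estimates of the score were used for adaptive estimation by Stone [12] and Bickel [1]; see also [2, Sec. 7.8]. Cox [4] obtained rates for a penalized estimate, and Mammen and Park [9] studied bandwidths for adaptive location estimation. More recent rates concern sub-Gaussian densities with Lipschitz or Hölder scores [13] and classes of log-concave densities [7]. Those classes exclude the heavy-tailed noise allowed in [5]. We know of no other argument for (1.1) in the setting of [5].

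The difficulty in (1.1) is the division by the smoothed density $f_h$. In [5] it is handled by a lemma that compares smoothed densities at every point and across all small bandwidths. That lemma needs a condition on local averages of $f$ and a monotonicity condition on the kernel. The two parts of the bias are then estimated separately, using two inequalities for ratios of integrals and a Hölder splitting.

We avoid all of these steps. A single Taylor estimate gives a function $W$, with $\int W^6f$ bounded, such that $f_h$ is close to $f$ wherever $hW$ is small. At those points the division is harmless. At all other points the trivial bound $|\hat\psi_n|=O(1/h)$ is already sufficient. For kernels with a finite sixth moment, including the logistic kernel used in [5], only calculus, Jensen's inequality, and Fubini's theorem are needed. The remaining borderline kernels take one more paragraph, which uses the Hardy–Littlewood maximal inequality.

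One qualification is necessary. *As printed, Theorem 4.5 of [5] is false*, because it admits kernels with too heavy tails. The Taylor remainders in [5, Appendix III] carry the weight $K(u)$ where $u^2K(u)$ is required, and Example 1 below gives a counterexample with logistic noise. We therefore add a tail condition on the kernel and prove that the theorem fails for each kernel excluded by it. No condition on $f$ is added, and the two conditions behind the comparison lemma are removed.

Section II describes the detector. Section III states the results on consistency, rates, and kernel tails. The proofs of the theorems are in the Appendices and use no result from [5].

## II. DETECTION PROBLEM

### A. Error Probability and Efficacy

One of finitely many known, equally likely signals is observed in i.i.d. additive noise with density $f$. We keep the labels of [5] for the regularity conditions, and assume throughout:

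- **ia)** $f$ is absolutely continuous and $0<I(f)=\int (f')^2/f\,dy<\infty$.

Ratios with denominator $f$ are set to zero where $f=0$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$. A minimum-distance $M$-detector $\phi$ with score function $\psi$ has efficacy $\mathcal E(\psi)=\langle\psi,\psi_0\rangle^2/\|\psi\|^2$. Under the conditions of [5, Theorem 2.1], its asymptotic error probability for weak signals is

$$P(\phi)=G(\mathcal E(\psi)),\tag{2.1}$$

where $G$ is differentiable and decreasing. The MAP detector $\phi_0$ has score $\psi_0$. Projection onto the line through $\psi$ gives

$$0\le\mathcal E(\psi_0)-\mathcal E(\psi)=\min_c\|\psi_0-c\psi\|^2\le\|\psi-\psi_0\|^2;\tag{2.2}$$

compare the remark after [5, Proposition 4.1]. This is why $R_n$ is the quantity of interest.

### B. Off-Line Detector

Let $N_1,\dots,N_n$ be i.i.d. with density $f$, and let $h=h_n>0$ and $a=a_n>0$. Put

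$$\hat f_n(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-N_i}{h}\Big),\qquad \hat\psi_n(y)=-\frac{\hat f_n'(y)}{\hat f_n(y)}\,1\{|y|\le a\}.$$

The off-line detector $\hat\phi_n$ has score $\hat\psi_n$. The following conditions on $K$ are also assumed throughout:

- **va)** $K>0$.
- **vb)** $K$ is differentiable and $|K'|\le BK$ for a constant $B$.
- **vd)** $\int uK(u)\,du=0$ and $\int u^2K(u)\,du<\infty$.

Multiplying $K$ by a constant does not change $\hat\psi_n$, so we take $\int K=1$. Let $U$ have density $K$, and define

$$f_h(y)=E\hat f_n(y)=Ef(y-hU),\qquad \psi_h=-f_h'/f_h.$$

The next bound is standard; cf. [12], [2], and [5, (A12)].

**Lemma 2.1:** For $|y|\le a$,

$$|\hat\psi_n(y)|\le \frac Bh,\qquad f_h(y)\,E\big(\hat\psi_n(y)-\psi_h(y)\big)^2\le\frac{2B^3}{nh^3}.$$

## III. ASYMPTOTICS OF THE OFF-LINE DETECTOR

### A. Consistency

**Theorem 3.1:** Assume ia), va), vb), and vd). If $h_n\to0$, $a_n\to\infty$, and $a_n/(nh_n^3)\to0$, then $R_n\to0$.

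This is [5, Theorem 4.2], with convergence in mean in place of convergence in probability.

### B. Rates of Convergence and Choice of Bandwidth

The rates require further conditions, of which only vf) is new.

- **ic)** $f''$ is absolutely continuous and
$$J=\int\big(|f'/f|^6+|f''/f|^3+|f'''/f|^2\big)f\,dy<\infty.$$
- **id)** $\int_{|y|>x}\psi_0^2f\,dy=O(x^{-2})$ as $x\to\infty$.
- **vf)** $P(|U|>t)\le Dt^{-6}$ for some $D$ and all $t>0$.
- **vid)** $a_n=C_1h_n^{-2}$, with $C_1>0$.
- **vie)** $h_n=C_2n^{-1/9}$, with $C_2>0$.

**Theorem 3.2:** Assume ia), ic), va), vb), vd), and vf). There is a constant $C$, depending only on $K$, such that for all $n$, $h$, and $a$,

$$R_n\le CJh^4+\frac{16B^3a}{nh^3}+\int_{|y|>a}\psi_0^2f\,dy.\tag{3.1}$$

If $h_n\to0$ and id) and vid) also hold, then $R_n=O(h_n^4+n^{-1}h_n^{-5})$. The choice vie) minimizes the order of this bound and gives $R_n=O(n^{-4/9})$.

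These are the conclusions (4.4)–(4.6) of [5], with the first in nonasymptotic form. The following two hypotheses of [5, Theorem 4.5] are not used:

- **ie)** The averages $\bar f_\delta(y)$ of $f$ over $[y-\delta,y+\delta]$ satisfy $\bar f_\delta\ge c_0\bar f_{\delta'}$ for some $c_0,\delta_0>0$ and all $0\le\delta'\le\delta\le\delta_0$.
- **ve)** $-u^2K'(u)$ is nonincreasing for large $u$.

The consequence for detection follows from (2.2), Markov's inequality, and the differentiability of $G$ at $I(f)$.

**Corollary 3.3:** Suppose that (2.1) holds for $\hat\phi_n$ and $\phi_0$. Then $P(\hat\phi_n)-P(\phi_0)$ is $o_p(1)$ under the hypotheses of Theorem 3.1. It is $O_p(n^{-4/9})$ under those of Theorem 3.2, including id), vid), and vie).

When $f$ is even, the same applies to the symmetrized detector of [5], whose score is the odd part of $\hat\psi_n$. Indeed, taking the odd part is then an orthogonal projection in $L^2(f)$ that fixes $\psi_0$.

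### C. Necessity of the Tail Condition

This subsection is not needed for the results above. It shows that adding vf) loses no kernel for which the published theorem holds.

**Theorem 3.4:** Let $K$ satisfy va), vb), and vd), but not vf). Let $a_n$ and $h_n$ be given by vid) and vie). Then there is a positive even density satisfying ia), ic), id), and ie) for which

$$\limsup_{n\to\infty}n^{4/9}R_n=\infty.$$

For some kernels, the failure can be seen directly with a standard noise density.

*Example 1:* Take $K(u)=(2/\pi)(1+u^2)^{-2}$ and $f(y)=e^{-y}/(1+e^{-y})^2$, with vid) and vie). The kernel satisfies va), vb), vd), and ve). The density satisfies ia) and ic)–ie), since it has exponential tails and $f^{(j)}/f$ is bounded for $j\le3$. Thus all hypotheses of [5, Theorem 4.5] hold.

Put $\ell=\log(1/h)$, $y_0=3\ell$, and $y_1=7\ell/2$. For large $n$, both points lie in $[0,a]$. Write $K_h(t)=K(t/h)/h=(2/\pi)h^3(h^2+t^2)^{-2}$. Splitting the convolution at $|t|=1$ gives $f_h(y_0)\le(e+1)h^3$. By concavity of the logarithm,

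$$E\log\hat f_n(y_0)\le-3\ell+O(1),$$

$$E\log\hat f_n(y_1)\ge E\log K_h(y_1-N_1)\ge-3\ell-O(\log\ell).$$

Hence $E\int_{y_0}^{y_1}\hat\psi_n\le O(\log\ell)$, whereas $\int_{y_0}^{y_1}\psi_0=\ell/2+o(1)$. The Cauchy–Schwarz inequality gives, for large $n$,

$$R_n\ge\frac{f(y_1)}{y_1-y_0}\Big(E\int_{y_0}^{y_1}(\psi_0-\hat\psi_n)\,dy\Big)^2\ge h^{7/2}.$$

The last quantity has order $n^{-7/18}$, which is larger than $n^{-4/9}$.

## APPENDIX I
## PROOFS FROM SECTIONS II AND III-A

We first record two elementary facts. The derivative of an absolutely continuous function vanishes a.e. on its zero set. Differentiating $(f+\varepsilon)^\alpha$ and letting $\varepsilon\downarrow0$ therefore gives

$$|f(x)^\alpha-f(y)^\alpha|\le\alpha\int_x^y|\psi_0|f^\alpha\,dz,\qquad x<y,\quad 0<\alpha<1.\tag{A1}$$

Also, ia) implies $f'\in L^1$, so $f_h'(y)=Ef'(y-hU)$ a.e. Pointwise statements below are understood to hold a.e.

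### Proof of Lemma 2.1

Condition vb) gives $|\hat f_n'|\le(B/h)\hat f_n$, which is the first claim. It also gives $\sup K\le\frac12\int|K'|\le B/2$. In particular $K'$ is bounded, so $E\hat f_n'=f_h'$. Bounding the variance of each summand by its second moment,

$$\operatorname{Var}\hat f_n\le\frac{Bf_h}{2nh},\qquad \operatorname{Var}\hat f_n'\le\frac{B^3f_h}{2nh^3}.$$

On $[-a,a]$ we have

$$f_h(\hat\psi_n-\psi_h)=\hat\psi_n(f_h-\hat f_n)+(f_h'-\hat f_n').$$

The right side has second moment at most $2B^3f_h/(nh^3)$. ∎

### Proof of Theorem 3.1

Put $v=\psi_0^2f\in L^1$ and

$$v_h(y)=Ev(y-hU),\qquad V_h(y)=E\Big[U^2\int_0^1v(y-\lambda hU)\,d\lambda\Big].$$

The Cauchy–Schwarz inequality gives $\psi_h^2f_h\le v_h$. By (A1) with $\alpha=1/2$ and the triangle inequality in mean square, $|\sqrt{f_h}-\sqrt f|\le\frac h2\sqrt{V_h}$. Thus $f\le h^2V_h$ wherever $f_h<f/4$. Define

$$b_h=\begin{cases}2(\psi_h-\psi_0)^2f,&f_h\ge f/4,\\ 2B^2V_h+2v,&f_h<f/4.\end{cases}$$

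Apply the second bound of Lemma 2.1 in the first case, and the first bound in the second case. This gives

$$R_n\le\frac{32B^3a}{nh^3}+\int b_h\,dy+\int_{|y|>a}v\,dy.$$

It remains to show that $\int b_h\to0$. We have

$$0\le b_h\le M_h:=2B^2V_h+16v_h+4v.$$

By continuity of translation in $L^1$, the functions $f_h,f_h',v_h,V_h$ converge in $L^1$ to $f,f',v,(EU^2)v$. Every sequence $h\to0$ thus has a subsequence along which all four converge a.e. Along it, $b_h\to0$ a.e., and Fatou's lemma applied to $M_h-b_h$ gives $\int b_h\to0$. ∎

## APPENDIX II
## PROOF OF THEOREM 3.2

Only (3.1) needs proof, since the other assertions follow by substitution. In this appendix, constants depend only on $K$. We use the following lemma, which is proved afterwards.

**Lemma II.1:** Under the hypotheses of (3.1), there is a constant $C_0\ge1$ with the following property. For each $h>0$ there is a function $W\ge|\psi_0|$ on $\{f>0\}$ such that $\int W^6f\le C_0J$ and, wherever $hW\le1$,

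$$|f_h^{(j)}-f^{(j)}|\le C_0h^2W^{2+j}f,\qquad j=0,1.\tag{A2}$$

Put $\eta=(2C_0)^{-1/2}$, and consider a point with $|y|\le a$ and $f(y)>0$.

If $hW\le\eta$, then (A2) gives $f_h\ge f/2$ and

$$|\psi_h-\psi_0|=\frac{|(f'-f_h')+\psi_0(f-f_h)|}{f_h}\le4C_0h^2W^3.$$

Lemma 2.1 then also gives $fE(\hat\psi_n-\psi_h)^2\le4B^3/(nh^3)$.

If $hW>\eta$, then

$$|\hat\psi_n-\psi_0|\le B/h+W\le(B\eta^{-3}+\eta^{-2})\,h^2W^3.$$

In both cases,

$$fE(\hat\psi_n-\psi_0)^2\le Ch^4W^6f+\frac{8B^3}{nh^3}.$$

Integrate over $[-a,a]$. Since $\hat\psi_n=0$ elsewhere, (3.1) follows. ∎

### Proof of Lemma II.1

We work with a root of $f$, a familiar device for Fisher-type integrals; cf. [8] and [3]. Put $r=f^{1/6}$, and let $q\ge0$ be the sixth root of the integrand in ic). Then

$$\int q^6=J,\qquad |f^{(i)}|\le q^ir^{6-i}\quad(i=1,2,3).$$

The inequalities also hold a.e. on $\{f=0\}$, where the three derivatives vanish a.e. Define

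$$m=m(y,t)=\Big(\int_0^1q(y-\lambda t)^3\,d\lambda\Big)^{1/3}.$$

By Jensen's inequality and Fubini's theorem, $\int m(y,t)^6dy\le J$ for every $t$. By (A1),

$$|r(y-\lambda t)-r(y)|\le|t|m,\qquad0\le\lambda\le1.\tag{A3}$$

For $j=0,1$, let $\Delta_j(y,t)=f^{(j)}(y-t)-f^{(j)}(y)+tf^{(j+1)}(y)$. Since $EU=0$, we have $f_h^{(j)}(y)-f^{(j)}(y)=E\Delta_j(y,hU)$. Taylor's formula and (A3) give

$$|\Delta_j(y,t)|\le t^2\int_0^1|f^{(j+2)}(y-\lambda t)|\,d\lambda\le t^2m^{2+j}\big(r(y)+|t|m\big)^{4-j}.\tag{A4}$$

*Kernels with $EU^6<\infty$.* Put

$$Z=(1+|U|)\,m(y,hU),\qquad Q=(q^6+EZ^6)^{1/6},\qquad W=Q/r.$$

Then $W\ge|\psi_0|$ and $\int W^6f\le\big(1+E(1+|U|)^6\big)J$. Since $EZ^k\le Q^k$ for $0\le k\le6$, (A4) and the binomial formula give

$$E|\Delta_j(y,hU)|\le h^2E\big[Z^{2+j}(r+hZ)^{4-j}\big]\le h^2Q^{2+j}(r+hQ)^{4-j}.$$

Where $hW\le1$, this is at most $16h^2W^{2+j}f$. The proof is complete for these kernels.

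*Kernels satisfying only vf).* We replace the averages $m$ by their supremum. Bounding increments by a maximal function is a standard technique [6], and its use below for pairs with a large increment is modeled on [10].

Let $q_*(y)=\max\{q(y),\sup_tm(y,t)\}$. The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R)$ [11, Ch. I]. Applying this to $q^3$ gives $\int q_*^6\le CJ$.

Since $E|U|^5<\infty$, (A4) gives

$$|f_h'-f'|\le Ch^2q_*^3r^3\qquad\text{wherever }hq_*\le r.\tag{A5}$$

For $j=0$ we use

$$|\Delta_0(y,t)|\le66\,t^2q_*(y)^2r(y)^4+f(y-t)\,1\{r(y-t)>2r(y)\}.\tag{A6}$$

If $|t|q_*\le r$, this follows from (A4). Otherwise it follows from $|\Delta_0|\le f(y-t)+r^6+|t|q_*r^5$, because $f(y-t)\le64r^6$ when the indicator vanishes.

Let $F(y)$ be the expectation of the last term of (A6) at $t=hU$. By (A3), the inequality $r(x)>2r(x+hU)$ forces $2h|U|q_*(x)>r(x)$. Substituting $x=y-hU$ and using vf),

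$$\int F\,dy\le\int r(x)^6\,P\big(2h|U|q_*(x)>r(x)\big)\,dx\le64Dh^6\int q_*^6\,dx.$$

Now take $W=(q_*^6+h^{-6}F)^{1/6}/r$. Then $W\ge q_*/r\ge|\psi_0|$ and $\int W^6f\le CJ$. Where $hW\le1$, we have $F\le h^6W^6f\le h^2W^2f$. Hence (A5) and (A6) give (A2). ∎

## APPENDIX III
## PROOF OF THEOREM 3.4

We construct a density that oscillates on a sequence of low plateaus. The tails of $K$ carry enough mass from the center to hide these oscillations. Below, $c$ and $C$ denote positive constants independent of $k$ and of the frequencies $\omega_k$.

*The density.* Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $L_k=4^k$. For frequencies $\pi=\omega_0\le\omega_1\le\cdots$, define

$$f=\gamma\sum_{k\ge0}g_k,\qquad g_k(y)=L_k^{-3}\omega_k^{-6}\chi(y/L_k)^6(2+\cos\omega_ky).$$

The normalizing constant satisfies $c\le\gamma\le C$. The density is positive and even, and $f\ge c$ on $[-1,1]$.

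Let $p_k=L_k^{-3}1\{|y|\le2L_k\}$ and $p=\sum p_k\le C(1+|y|)^{-3}$. Differentiation gives

$$|g_k^{(j)}|\le Cp_k^{j/6}g_k^{1-j/6}\le Cp_k,\qquad 0\le j\le3.$$

Thus $f\in C^3$, $f\le Cp$, and by Hölder's inequality

$$|f^{(j)}|\le Cp^{j/6}f^{1-j/6},\qquad j=1,2,3.\tag{A7}$$

The integrands in ia), ic), and id) are therefore at most $Cp$, and these conditions hold.

Deleting the factors $2+\cos\omega_ky$ changes $f$ by a factor between $1$ and $3$, and leaves a function that is monotone on every interval of length $2$. For a nonnegative monotone function, the average over an interval is at least half the average over any concentric subinterval. Hence ie) holds with $\delta_0=1$ and $c_0=1/6$.

*The frequencies.* For $k\ge1$, let $A_k=\{L_k/2\le|y|\le L_k\}$. The sequence $h_n^{-6}P(h_nU\in A_k)$ is unbounded in $n$. Otherwise, taking $n=2^{9i}$ and summing over the resulting dyadic ranges of $|U|$ would give vf).

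We can therefore choose $n_1<n_2<\cdots$ so that, with $h=h_{n_k}$,

$$a_{n_k}\ge L_k,\qquad \omega_k:=\frac1{L_kh}\ge\omega_{k-1},\qquad P(hU\in A_k)\ge L_k^{13}h^6.$$

The set $A_k$ is a union of $L_k$ unit intervals. One of them, say $I_k$, satisfies

$$P(hU\in I_k)\ge L_k^{12}h^6=L_k^6\omega_k^{-6}.$$

*The risk.* Since $f\ge c$ on $[-1,1]$, we have $f_h\ge cL_k^6\omega_k^{-6}$ on $I_k$. By (A7), $|f'|\le Cf^{5/6}$, so Jensen's inequality gives $|f_h'|\le Cf_h^{5/6}$. Consequently

$$|\psi_h|\le C\omega_k/L_k\quad\text{on }I_k.$$

On $I_k$, the cutoff $\chi(y/L_i)$ is $0$ for $i<k$ and $1$ for $i\ge k$. Hence

$$cL_k^{-3}\omega_k^{-6}\le f\le CL_k^{-3}\omega_k^{-6},\qquad |f'|\ge\gamma L_k^{-3}\omega_k^{-5}\Big(|\sin\omega_ky|-\frac1{63}\Big).$$

Because $\omega_k\ge\pi$, we have $|\sin\omega_ky|\ge1/2$ on at least a third of $I_k$. On that set, $|\psi_0|\ge c\omega_k$. For large $k$ it follows that $f\le f_h$ on $I_k$ and

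$$\int_{I_k}(\psi_h-\psi_0)^2f\,dy\ge cL_k^{-3}\omega_k^{-4}=cL_kh^4.$$

Finally, $(\hat\psi_n-\psi_0)^2\ge\frac12(\psi_h-\psi_0)^2-(\hat\psi_n-\psi_h)^2$. Lemma 2.1 and vie) give

$$R_{n_k}\ge cL_kh^4-\frac{2B^3}{n_kh^3}=cL_kh^4-O(h^6).$$

Since $h^4=C_2^4n_k^{-4/9}$ and $L_k\to\infty$, the theorem follows. ∎
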